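# The Price of Transform Coding for Arbitrary Classes of Images

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Transform coding is usually justified by assuming that images lie in a smoothness class. Here it is compared with the best possible method of compression on an arbitrary class. Suppose that a class of vectors of $M$ coefficients can be represented, with a given error in $\ell^p$, $1\le p<\infty$, by $R\le1$ bits per coefficient. It is shown that randomized rounding, with an entropy coder and a decoder suited to the class, matches this error in expectation to within any fixed factor $1+\eta$. It uses $O(R\log(2/R))$ bits per coefficient if $p=1$, and $O(R^{1/p})$ if $p>1$. When $RM$ exceeds a constant multiple of $\log M$, no scalar quantizers chosen before the image is seen do better in the worst case. If the linear transform is free and the error may grow by a constant factor, the price is $O(R)$ for $p\le2$. For $p>2$ it is $R^{2/p}$ up to a logarithm, for codes that do not have exponentially many decision thresholds. As a consequence, $p=1$ is the only exponent in $[1,\infty)$ for which Haar transform coding attains, up to logarithmic factors, the Kolmogorov entropy in $L^p$ of every class of images of positive smoothness. No limit is placed on the computing time of the entropy coder or the decoder.**

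*Index Terms*—**Image compression, transform coding, wavelets, scalar quantization, Kolmogorov entropy, rate-distortion theory.**

## I. Introduction

A transform coder expands an image in a basis, quantizes each coefficient separately, and stores the resulting integers without further loss. DeVore, Jawerth, and Lucier [5] showed that wavelet coders of this kind retain a near-optimal number of coefficients, provided that pictures are characterized by their Besov smoothness. They also argued, from measurements of human vision, that error should be measured in $L^1$ rather than $L^2$. In this paper we drop the hypothesis that smoothness characterizes the pictures, and we count bits. The space $L^1$ is singled out again, this time for a mathematical reason.

The benchmark for a class $\mathcal K$ is its Kolmogorov entropy $H_\delta(\mathcal K)$, the binary logarithm of the least number of closed balls of radius $\delta$ that cover it. This is the number of bits needed by the best fixed-length code of any design. We ask three questions.

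1) How many more bits can a transform code in a given basis be forced to spend?
2) How much of the loss can be recovered by changing the transform?
3) For which error metrics is the loss of wavelet coding small, whatever the images may be?

Earlier answers are of two kinds. The first restricts the source. Coefficient coders are optimal or nearly so for Besov balls and for other classes described by the sizes of coefficients [3], [6]. Low-rate analyses exist for particular models [9], [10], and dithered quantization with entropy coding is efficient for bandlimited signals [4]. For a randomly placed edge, on the other hand, separately coded Karhunen–Loève coefficients are far from optimal [14].

The second kind applies to all sources and is the closest to our work. Ziv [19] proved that, for mean-square error, dithered scalar quantization with joint entropy coding is within $0.754$ bit per sample of the best vector quantizer. Zamir and Feder [17] extended this theory. These bounds are additive, so they say little when the optimal rate is a small fraction of a bit per pixel, and they diverge as the resolution increases.

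We give bounds that tend to zero with the optimal rate, together with lower bounds. Table I summarizes them.

**TABLE I.** Worst-case order of the number of bits per coefficient needed to come within a large constant factor of the optimal $\ell^p$ error. The optimal rate is $R$, with $C(\log M)/M\le R\le1$.

| | $p=1$ | $1<p\le2$ | $2<p<\infty$ |
|---|---|---|---|
| Given basis | $R\log(2/R)$ | $R^{1/p}$ | $R^{1/p}$ |
| Best linear transform | $R$ | $R$ | between $R^{2/p}$ and $R^{2/p}\log(2/R)$ |

The lower bound in the last entry assumes at most $2^{RM/8}$ decision thresholds. Throughout, the quantizers are chosen before the image is seen, and errors and lengths are expectations over a random seed shared by encoder and decoder. The entropy coder and the decoder may depend on the class and may be very expensive to run. The same division of labor, with a simple dithered quantizer and an elaborate model, is used in some learned coders [15].

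The special role of $p=1$ has a simple cause. The probability that a random quantizer separates two numbers satisfies the triangle inequality (cf. [2]). A quantizer fine enough to detect a small bright feature therefore also responds to faint noise, in proportion to the $\ell^1$ norm of the noise. When $p>1$, widespread noise can be negligible in $\ell^p$ and still large in $\ell^1$.

Section II defines the codes and gives bounds for individual images. Section III establishes Table I and treats other norms. Section IV applies the results to wavelets. The proofs are in the Appendix.

## II. Transform Codes

### A. Definitions

Until Section IV an image is a vector $f\in\mathbb R^M$ of coefficients, and $\|f\|_p:=(\sum|f_i|^p)^{1/p}$. We write $\log$ for $\log_2$, and $L$ is always a positive integer.

A *transform code* uses a random seed that is independent of the image. For each value of the seed it specifies:

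- finitely many vectors $w_j$;
- scalar quantizers $q_j:\mathbb R\to\mathbb Z$;
- a prefix code for the integer vector $F(f):=(q_j(\langle w_j,f\rangle))_j$;
- a decoder that maps $F(f)$ to an image $\hat f$.

All maps are measurable, and the cells of a quantizer need not be intervals. If the numbers $\langle w_j,f\rangle$ are the $M$ coordinates of $f$, we speak of a *coordinate code*.

A code *uses $B$ bits with error $\epsilon$* on $\mathcal K$ if, for every $f\in\mathcal K$, the expected length is at most $B$ and $\mathbb E\|f-\hat f\|\le\epsilon$.

### B. Randomized Rounding

All our upper bounds use the dithered quantizer of [12], [19].

*Algorithm 1 (Randomized Rounding):* Given a step $\Delta>0$, let $U_1,\dots,U_M$ be independent and uniform on $[0,1)$, and put
$$Q(f)_i:=\lfloor f_i/\Delta+U_i\rfloor .$$

We need two elementary properties. First, if $z=(f-g)/\Delta$, then the differences $Q(f)_i-Q(g)_i$ are independent, and
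$$Q(f)_i-Q(g)_i\in\{\lfloor z_i\rfloor,\lfloor z_i\rfloor+1\},\qquad \mathbb E\,[Q(f)_i-Q(g)_i]=z_i. \tag{2.1}$$
Second, the decoder can compute
$$Y_i:=\Delta\big(Q(f)_i-U_i+\tfrac12\big)=f_i+\Delta V_i, \tag{2.2}$$
where the $V_i$ are independent and uniform on $(-\frac12,\frac12]$.

For $t>0$ define
$$\Psi_1(t):=t\ln(e+1/t),\qquad \Psi_p(t):=t^{1/p}\quad(p>1).$$
For probability measures $\rho,\pi$ on $\mathbb R^M$, let $\mathrm{KL}(\rho\|\pi)$ be the relative entropy in bits, and let $D_p(f,\rho):=\int\|f-g\|_p^p\,d\rho(g)$.

*Theorem 1 (Bounds for Individual Images):* Let $1\le p<\infty$, let $\Delta,\eta,t>0$, and let $\pi$ be a probability measure on $\mathbb R^M$. Algorithm 1 has a decoder and a prefix code such that the following hold for every $f$ and every $\rho$.

1) The error satisfies
$$\mathbb E\|f-\hat f\|_p^p\le(1+\eta)D_p(f,\rho)+C_{p,\eta}\,\Delta^p\,\mathrm{KL}(\rho\|\pi). \tag{2.3}$$

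2) The expected length is at most
$$\mathrm{KL}(\rho\|\pi)+1+C_pM\Psi_p(t)\Big(1+\frac{D_p(f,\rho)}{Mt\Delta^p}\Big). \tag{2.4}$$

To interpret the theorem, take any competing prefix compressor. Choose $\pi$ so that an output with a codeword of $l$ bits has mass at least $2^{-l}$. Let $\rho$ be the point mass at the competitor's output for $f$. Then (2.3) and (2.4) compare Algorithm 1 with that competitor on each image separately.

## III. The Price of Transform Coding

### A. A Given Basis

*Theorem 2:* Let $1\le p<\infty$, $L\le M$, and $R:=L/M$, and measure error in $\ell^p$.

1) Let $\eta>0$ and $H_\delta(\mathcal K)\le L$. Algorithm 1 with $\Delta=c_{p,\eta}\delta L^{-1/p}$ gives a coordinate code that uses $C_{p,\eta}M\Psi_p(R)$ bits with error $(1+\eta)\delta$ on $\mathcal K$.

2) Let $\lambda\ge1$ and $L\ge C_\lambda\log(2M)$. There are $\mathcal K$ and $\delta$ with $H_\delta(\mathcal K)\le L$ such that every coordinate code with error $\lambda\delta$ on $\mathcal K$ needs at least $c_\lambda M\Psi_p(R)$ bits.

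The quantizer in 1) depends on the class only through $\delta$ and $L$. The quantizers in 2) may be designed for the class, and may have dead zones or unequal steps. None of these devices improves the worst-case order.

The same law holds relative to Shannon's rate-distortion function, without any assumption of independence or stationarity.

*Corollary 1:* With $p,L,R,\eta$ as in Theorem 2, let $X$ and $X'$ be random vectors with $\mathbb E\|X-X'\|_p^p\le\delta^p$ and mutual information at most $L$ bits. Algorithm 1 gives a code for $X$ with $\mathbb E\|X-\hat X\|_p^p\le(1+\eta)\delta^p$ and mean length at most $C_{p,\eta}M\Psi_p(R)$. For $L\ge C_\eta\log(2M)$, this order is best possible for coordinate codes.

Thus at low rates the worst-case price of scalar quantization is $R\log(1/R)$ for mean-absolute error and $\sqrt R$ for mean-square error.

### B. Arbitrary Linear Transforms

Suppose that the quantizers are step functions. By the number of *thresholds* of a code on $\mathcal K$ we mean the total number of boundaries between consecutive intervals of constancy of the $q_j$. We count only those in the convex hull of $\{\langle w_j,f\rangle:f\in\mathcal K\}$.

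*Theorem 3:* Let $p,L,R$ be as in Theorem 2.

1) If $H_\delta(\mathcal K)\le L$, there is a transform code with error $C_p\delta$ on $\mathcal K$ that uses
$$C_pL\ \text{ bits if }1\le p\le2,\qquad C_pMR^{2/p}\log(2/R)\ \text{ bits if }p>2.$$
Its transform and quantizers depend only on $p,M,L,\delta$, and the seed.

2) Let $p>2$, $\lambda\ge1$, and $L\ge C_\lambda\log(2M)$. There are $\mathcal K$ and $\delta$ with $H_\delta(\mathcal K)\le L$ for which the following holds. Every transform code with error $\lambda\delta$ whose expected number of thresholds on $\mathcal K$ is at most $2^{L/8}$ needs at least $c_\lambda MR^{2/p}$ bits.

The transform in 2) may be redundant and designed for the class. On that class the code in 1) has only polynomially many thresholds in expectation. Some limit on thresholds is necessary for our example because the class is finite: a generic functional is one-to-one on it, and a single unrestricted scalar quantizer could then imitate any vector quantizer.

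### C. Other Error Norms

Let $\|\cdot\|$ be any norm on $\mathbb R^M$, and scale the coordinates so that each coordinate vector has norm one. Then
$$\|z\|\le\|z\|_1\le\kappa\|z\|,\qquad\text{where }\ \kappa:=\max_{z\ne0}\|z\|_1/\|z\|.$$
The norm is *monotone* if $|x_i|\le|y_i|$ for all $i$ implies $\|x\|\le\|y\|$.

*Theorem 4:* Measure error in $\|\cdot\|$.

1) If $H_\delta(\mathcal K)\le L$, Algorithm 1 with $\Delta=\delta/(100\kappa L)$ gives a coordinate code that uses $C\kappa^2L\ln(e+M/L)$ bits with error $4\delta$ on $\mathcal K$.

2) If the norm is monotone and $\lambda\ge1$, there are $\mathcal K$ and $\delta$ with $H_\delta(\mathcal K)\le C_\lambda\log(2M)$ such that every coordinate code with error $\lambda\delta$ needs at least $c_\lambda\kappa/\log(2M)$ bits.

For a family of monotone norms, therefore, the worst-case factor lost by scalar quantization is bounded by a power of $\log M$ if and only if $\kappa$ is.

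## IV. Applications to Image Compression

### A. Only in $L^1$ Is Haar Coding Always Nearly Optimal

Images are now functions on $I=[0,1]^2$. Let $P_mf$ be obtained by averaging $f$ over the dyadic squares of side $2^{-m}$. A bounded class $\mathcal K\subset L^p(I)$ has *positive smoothness* if, for some $\alpha>0$,
$$\sup_{f\in\mathcal K}\|f-P_mf\|_{L^p(I)}\le C_02^{-\alpha m},\qquad m\ge0.$$
This condition serves only to bound the resolution needed. The exponent $\alpha$ may be arbitrarily small, and the entropy of $\mathcal K$ may be far below that of a Besov ball containing it. A *Haar code* is a coordinate code for the Haar coefficients of $P_mf$, for some $m$.

*Theorem 5:*

1) Let $\mathcal K\subset L^1(I)$ have positive smoothness, and let $0<\delta\le\frac12$. Algorithm 1, applied to the coefficients of the $L^1$-normalized Haar functions, gives a Haar code with error $5\delta$ that uses
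$$C\,\big(1+H_\delta(\mathcal K)\big)\log^3(1/\delta)$$
bits. The constant depends only on $\alpha$ and $C_0$.

2) Let $1<p<\infty$ and $0<\sigma<1-1/p$. There is a uniformly bounded class $\mathcal K\subset L^p(I)$ of positive smoothness such that, for all small $\delta$, we have $H_\delta(\mathcal K)\le C\delta^{-1/\sigma}$, while every Haar code with error $\delta$ needs at least
$$c\,\delta^{-1/\sigma-\gamma}\ \text{ bits},\qquad \gamma:=\frac{1-\sigma-1/p}{1-\sigma}>0.$$

In 1), the quantization interval for contrast is multiplied by four at each finer level. This is the scaling recommended in [5, Section IV-C], with random rounding in place of deterministic rounding. We do not claim that the third power of the logarithm is sharp. Part 2) concerns a constructed class and makes no assertion about photographs.

*Example 1:* Consider the bilevel images $\chi_{\{x_2<b(x_1)\}}$, with $b$ in a ball of $C^\beta$ and $\beta\ge1$. Here $\alpha=1$ and $H_\delta\le C\delta^{-1/\beta}$. With $B$ bits, part 1) gives an $L^1$ error of order $(\log^3B/B)^\beta$. The limit that edges impose on short wavelet sums [5, Section IV-B] thus does not limit the information in the quantized coefficients.

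### B. Metrics with the Same Scaling

It is pointed out in [5] that contrast sensitivity data cannot distinguish $L^1$ from the Hardy space $H^1$ or from a Sobolev space of negative order. Theorem 4 does distinguish them. For $M=4^m$ pixels, $\kappa\le3m+1$ in $L^1(I)$. For the dyadic $H^1$ norm, which is the integral of the Haar square function, the Cauchy–Schwarz inequality gives $\kappa\le\sqrt{3m+1}$. Both metrics lose only a power of $m$.

A Sobolev norm expressed as a weighted $\ell^2$ norm of the coefficients has $\kappa=2^m$. It obeys the square-root law of Theorem 2.

### C. The Encoder Need Not Know the Class

In our upper bounds, the only part of the encoder that uses the structure of $\mathcal K$ is the prefix code. If a probability $\theta$ of failure is acceptable, it can be replaced by Slepian–Wolf binning (cf. [11]).

Suppose that the expected length is at most $B$, and send $\lceil2B/\theta+\log(2/\theta)\rceil$ random hash bits of the quantized vector. The decoder searches the at most $2^{2B/\theta}$ vectors whose codewords have length at most $2B/\theta$. By Markov's inequality, the true vector is missing from this list with probability at most $\theta/2$. A false match has probability at most $\theta/2$. The model of the images can therefore be supplied after they have been stored.

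## Appendix: Proofs of Theorems

When $H_\delta(\mathcal K)\le L$, we fix a $\delta$-net $\mathcal G$ with at most $2^L$ elements. For $f\in\mathcal K$ we let $g^*\in\mathcal G$ satisfy $\|f-g^*\|\le\delta$.

### A. Upper Bounds

*Proof of Theorem 1:* By scaling, assume $\Delta=1$. For $\phi\ge0$, Jensen's inequality gives
$$-\log\int2^{-\phi}\,d\pi\le\int\phi\,d\rho+\mathrm{KL}(\rho\|\pi). \tag{A.1}$$
Since $\ln2<1$, the same bound holds for $-\ln\int e^{-\phi}d\pi$.

1) We use the exponential weighting argument of statistical estimation [18], with a loss adapted to the dither. Put
$$\ell(y):=p\sum_{j\ge0}\big(|y|-j-\tfrac12\big)_+^{p-1},$$
where $x_+^0$ is the indicator of $x>0$. This function is even, is nondecreasing in $|y|$, and vanishes on $[-\frac12,\frac12]$. For $z\ge0$,
$$\mathbb E\,\ell(z+V_1)=\sum_{j\ge0}\big[(z-j)_+^p-(z-j-1)_+^p\big]=z^p. \tag{A.2}$$

Choose $z_0>1$ with $(1-1/z_0)^p\ge1/(1+\eta)$, and put $\tau:=\eta/\ell(z_0+\frac12)$. We claim that for all real $z$,
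$$\Gamma(z):=-\ln\mathbb Ee^{-\tau\ell(z+V_1)}\ge\frac{\tau|z|^p}{1+\eta}. \tag{A.3}$$
If $|z|\ge z_0$, monotonicity and (A.2) give
$$\ell(z+V_1)\ge\ell(|z|-\tfrac12)\ge(|z|-1)^p,$$
which suffices. If $|z|\le z_0$, then $0\le\tau\ell(z+V_1)\le\eta$. On $[0,\eta]$ we have $e^{-x}\le1-x/(1+\eta)$, so (A.3) follows from (A.2).

Extend $\ell$ and $\Gamma$ to vectors by summing over coordinates. With $Y$ as in (2.2), let $\hat\pi$ be the probability measure proportional to $e^{-\tau\ell(Y-g)}d\pi(g)$, and let $\hat f$ be its mean. Convexity, (A.3), and Jensen's inequality give
$$\frac{\tau\|f-\hat f\|_p^p}{1+\eta}\le\int\Gamma(f-g)\,d\hat\pi\le\ln\int e^{\Gamma(f-g)-\tau\ell(Y-g)}d\pi-\ln\int e^{-\tau\ell(Y-g)}d\pi .$$
By independence of the $V_i$, the first integral on the right has expectation one, so its logarithm has expectation at most zero. By (A.1) and (A.2), the last term, with its sign, has expectation at most $\tau D_p(f,\rho)+\mathrm{KL}(\rho\|\pi)$. This proves (2.3).

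2) Put $s:=t^{1/p}$, and fix $g$ and a coordinate $i$. The distance $d$ from $g_i+U_i$ to $\mathbb Z$ is uniform on $[0,\frac12]$. Let $\theta:=\frac12(1+d/s)^{-2}$, and assign to $j=Q(f)_i-Q(g)_i$ the probabilities
$$P(0):=1-\theta,\qquad P(j):=\frac{\theta}{2|j|(|j|+1)}\quad(j\ne0).$$

Write $z=f_i-g_i$ and $\bar z=\min(|z|,1)$. By (2.1), $\mathbb E|j|=|z|$, and the event $j\ne0$ has probability $\bar z$. On this event $d\le\bar z$. Moreover,
$$-\ln(1-\theta)\le2\theta,\qquad \mathbb E(2\theta)\le2s,\qquad 4|j|(|j|+1)\le8^{|j|}.$$
Therefore
$$\mathbb E[-\ln P(j)]\le2s+|z|\ln8+2\bar z\ln(1+\bar z/s)\le C_p\Psi_p(t)\big(1+|z|^p/t\big). \tag{A.4}$$
The last step uses $\bar z\le1$ when $p=1$. When $p>1$ it uses $x+x\ln(1+x)\le C_p(1+x^p)$ with $x=|z|/s$.

The product over $i$ defines a probability $P_g$ for $Q(f)$ that depends only on $g$ and the seed. Take a prefix code on $\mathbb Z^M$ with lengths $\lceil-\log\int P_g\,d\pi(g)\rceil$. Then (A.1) and (A.4) give (2.4). □

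*Proof of Theorem 2, part 1), and of the upper bound in Corollary 1:* Let $\pi$ be uniform on $\mathcal G$, and let $\rho$ be the point mass at $g^*$. Apply Theorem 1 with $\eta/2$ in place of $\eta$, with $t=R$, and with $\Delta^p=\eta\delta^p/(2C_{p,\eta/2}L)$. Then (2.3) is at most $(1+\eta)\delta^p$. Because $M\Psi_p(R)\ge L\ge1$, (2.4) is at most a constant multiple of $M\Psi_p(R)$.

For the corollary, let $\pi$ be the law of $X'$ and $\rho$ its conditional law given $X=f$. Average (2.3) and (2.4) over $f$. The mean of $\mathrm{KL}(\rho\|\pi)$ is the mutual information. □

The next lemma is a form of the minimum distance method of Yatracos [16]. For $g,g'\in\mathcal G$, choose $\varphi_{gg'}$ of dual norm at most one with $\langle g-g',\varphi_{gg'}\rangle=\|g-g'\|$.

*Lemma 1:* Let $0\le\epsilon<1$, and suppose that numbers $T_{gg'}$ satisfy
$$|T_{gg'}-\langle f-g,\varphi_{gg'}\rangle|\le\epsilon\|f-g\|+W\qquad(g,g'\in\mathcal G).$$
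If $\hat g$ minimizes $\max_{g'}|T_{gg'}|$ over $g$, then $(1-\epsilon)\|f-\hat g\|\le(3+\epsilon)\delta+2W$.

*Proof:* By minimality, $|T_{\hat gg^*}|\le\max_{g'}|T_{g^*g'}|\le(1+\epsilon)\delta+W$. On the other hand,
$$|\langle f-\hat g,\varphi_{\hat gg^*}\rangle|\ge\|\hat g-g^*\|-\delta\ge\|f-\hat g\|-2\delta.$$
Combine these with the hypothesis for the pair $\hat g,g^*$. □

*Proof of Theorem 4, part 1):* Put $T_{gg'}:=\Delta\langle Q(f)-Q(g),\varphi_{gg'}\rangle$, and let $E_{gg'}$ be its deviation from its mean $\langle f-g,\varphi_{gg'}\rangle$. The entries of $\varphi_{gg'}$ are at most one in absolute value. By (2.1), $Q(f)_i-Q(g)_i$ is within one of its mean and has variance at most $|f_i-g_i|/\Delta$.

Take $\epsilon=1/10$ and $\tau=\epsilon/\kappa$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\pm\tau E_{gg'}/\Delta}\le e^{\tau^2\|f-g\|_1/\Delta}\le e^{\tau\epsilon\|f-g\|/\Delta}.$$
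Hence $W:=\max_{g,g'}(|E_{gg'}|-\epsilon\|f-g\|)$ satisfies $\mathbb Ee^{\tau W/\Delta}\le2\cdot4^L$. It follows that
$$\mathbb EW\le10\kappa\Delta(2L+1)\ln2\le0.21\,\delta.$$
Lemma 1 gives $\mathbb E\|f-\hat g\|\le3.52\,\delta/0.9<4\delta$. The length bound is (2.4) with $p=1$, $t=L/M$, and $\|f-g^*\|_1\le\kappa\delta$. □

*Proof of Theorem 3, part 1):* For $p\le2$ we combine Indyk's stable projections [7] with a search of the codebook, as in [8].

Let $\omega$ be a standard symmetric $p$-stable variable. It has a bounded density, and $\Pr(|\omega|>t)\le C/t$. Take $n=2L+5$ vectors $w_j$ whose entries are independent copies of $\omega$. Then $\langle w_j,z\rangle$ has the law of $\|z\|_p\,\omega$. Apply Algorithm 1 with $\Delta=\delta$ to the numbers $\langle w_j,f\rangle$, and let $\hat g\in\mathcal G$ minimize the median over $j$ of $|Y_j-\langle w_j,g\rangle|$.

This median is within $\delta/2$ of $\mu_g\|f-g\|_p$, where $\mu_g$ is the median of $n$ independent copies of $|\omega|$. (Put $\mu_g=1$ if $g=f$.) Thus
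$$\|f-\hat g\|_p\le\delta\,(1+\mu_{g^*})\big/\min_g\mu_g .$$
A median can be extreme only if $L+3$ of the samples are. So, for $t\ge1$, both $\Pr(\mu_{g^*}>t)$ and $\Pr(\min_g\mu_g<1/t)$ are at most
$$2^{L+n}(C/t)^{L+3}\le(8C/t)^{L+3}.$$
Therefore $\mu_{g^*}$ and $1/\min_g\mu_g$ have second moments bounded in terms of $p$. The Cauchy–Schwarz inequality gives $\mathbb E\|f-\hat g\|_p\le C_p\delta$.

Encode a quantized vector by naming some $g\in\mathcal G$ and then giving its $n$ differences from the quantized projections of $g$. Use a prefix code of length $O(\log(2+|l|))$ for an integer $l$, and choose the $g$ that gives the shortest description. Comparison with $g^*$ bounds the expected length by $L+C_pn$.

Now let $p>2$, and put $\delta_2:=M^{1/2-1/p}\delta$, so that $\|f-g^*\|_2\le\delta_2$. The case $p=2$ gives, with $CL$ bits, an element $g_1$ with $\mathbb E\|f-g_1\|_2\le C\delta_2$. Set
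$$u:=p+\ln(1/R),\qquad n:=\lceil uMR^{2/p}\rceil\ge\max(u,L).$$
Take $n$ further independent standard Gaussian vectors $w_j$, and quantize the numbers $\langle w_j,f\rangle$ with step $\delta_2$ and fresh dither. By the preceding paragraph, this costs $Cn$ bits. The decoder forms
$$f^\sharp:=g_1+\frac1n\sum_{j=1}^n\big(Y_j-\langle w_j,g_1\rangle\big)w_j .$$

Condition on $g_1$, and put $r:=\|f-g_1\|_2+\delta_2$. In (2.2), $V_j$ is independent of $w_j$. Hence $\langle f^\sharp-f,\varphi\rangle$ is the average of the independent centered variables
$$\big(\langle w_j,f-g_1\rangle+\delta_2V_j\big)\langle w_j,\varphi\rangle-\langle f-g_1,\varphi\rangle .$$
Each has subexponential norm at most $Cr\|\varphi\|_2$. Bernstein's inequality [13, Ch. 2], in its moment form, gives
$$\big(\mathbb E|\langle f^\sharp-f,\varphi\rangle|^v\big)^{1/v}\le Cr\|\varphi\|_2\sqrt{v/n},\qquad1\le v\le n. \tag{A.5}$$

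Let $p'$ be the conjugate exponent. Split each $\varphi_{gg'}$ into a head, consisting of its $L$ entries of largest modulus, and a tail. The entries of the tail are at most $L^{-1/p'}$, so its $\ell^2$ norm is at most $L^{1/p-1/2}$. By (A.5) with $v=L$, the largest contribution of the at most $4^L$ tails has expectation at most $CrL^{1/p}/\sqrt n$.

By Hölder's inequality, every head contributes at most $L^{1/p-1/u}\|f^\sharp-f\|_u$. By (A.5) for the coordinate vectors with $v=u$, this has expectation at most $CrL^{1/p}R^{-1/u}\sqrt{u/n}$. Since $R^{-1/u}\le e$, we obtain
$$\mathbb E\max_{g,g'}|\langle f^\sharp-f,\varphi_{gg'}\rangle|\le C\,(\mathbb Er)\,M^{1/p-1/2}\le C\delta .$$
Lemma 1, with $\epsilon=0$ and $T_{gg'}=\langle f^\sharp-g,\varphi_{gg'}\rangle$, completes the proof. □

### B. Lower Bounds

Our difficult images consist of a background, a small patch of high contrast, and faint noise. Let $s\ge2$ and $k$ be integers with $k\mid M$, and divide the coordinates into blocks of size $k$. Let $J$ be a uniformly random block, and let all $\zeta_i,\xi_i$ be independent fair bits. Given a background $a\in\{0,\dots,2s-1\}^M$, put
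$$Z_i:=\begin{cases}(a_i+s\zeta_i)\bmod2s,&i\in J,\\ a_i,&i\notin J,\end{cases}\qquad X:=Z+\xi. \tag{A.6}$$

For a map $F$ on $\{0,\dots,2s\}^M$ and a fixed $a$, we define two quantities. The first is $b_F(a):=H(F(X)\mid Z)/M\le1$, where $H$ is Shannon entropy. The second, $e_F(a)$, is the least expected fraction of errors in guessing $(\zeta_i)_{i\in J}$ from $a$, $J$, and $F(X)$.

*Lemma 2:*

1) If $F(x)=(q_i(x_i))_i$ and $a=(A,\dots,A)$ with $A$ uniform, then $\mathbb E[e_F(a)+s\,b_F(a)]\ge\frac12$.

2) If $F$ is arbitrary and $a$ is uniform on $\{0,\dots,2s-1\}^M$, then $\mathbb E[e_F(a)+2s^2b_F(a)]\ge\frac14$.

*Proof:* 1) Let $\theta$ be the fraction of the $q_i$ that are not constant on $\{0,\dots,2s\}$. If $q_i$ is constant, then $\zeta_i$ is independent of the data available for guessing it. So $\mathbb Ee_F\ge(1-\theta)/2$.

If $q_i$ is not constant, then $q_i(z)\ne q_i(z+1)$ for some $0\le z<2s$. With probability $1/(2s)$ we have $Z_i=z$, and then $q_i(X_i)$ has one bit of conditional entropy. The coordinates are independent given $Z$, so $\mathbb Eb_F\ge\theta/(2s)$.

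2) We adapt the information argument of [1]. Here $Z$ is uniform. Let $\iota_i$ be the mutual information between $\xi_i$ and $F(X)$ given $Z$. Since the $\xi_i$ are independent, $\sum_i\iota_i\le M\,\mathbb Eb_F$.

Fix $i$. Let $P_x$ be the joint law of $F(X)$ and $(Z_l)_{l\ne i}$ when the $i$th coordinate of $X$ is set to $x$. Let $v_z$ be the total variation distance between $P_z$ and $P_{z+1}$. Applying Pinsker's inequality to each of these two laws and their average gives
$$\iota_i\ge\frac1{4s}\sum_{z=0}^{2s-1}v_z^2 .$$
Any two of the $P_x$ are therefore within distance $\sum_zv_z\le(8s^2\iota_i)^{1/2}$.

Condition on a block $J\ni i$, on $a_i$, and on all $\zeta_l$ with $l\ne i$. The remaining data are equivalent to $F(X)$ and $(Z_l)_{l\neq i}$. Given $\zeta_i$, their law is $\frac12(P_z+P_{z+1})$ with $z=(a_i+s\zeta_i)\bmod2s$. Any guess of $\zeta_i$ is thus wrong with probability at least
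$$\tfrac12-(2s^2\iota_i)^{1/2}\ge\tfrac14-2s^2\iota_i .$$
Average over $i$. □

Suppose now that $a$ is random, and that a code with quantizing map $F$ has mean length $B$ and mean $\ell^p$ error $\epsilon$ on $X$. Averaging over the seed as well, we have
$$\mathbb Eb_F\le\frac BM,\qquad\mathbb Ee_F\le\frac{2\epsilon}{(s-1)k^{1/p}}. \tag{A.7}$$
The first inequality holds because the mean length of a prefix code is at least the entropy. For the second, guess $\zeta_i$ by choosing the possible value of $Z_i+\frac12$ nearer to $\hat X_i$. A wrong guess forces $|X_i-\hat X_i|\ge(s-1)/2$. If a fraction $x$ of the guesses is wrong, the error is at least $\frac{s-1}2(kx)^{1/p}\ge\frac{s-1}2k^{1/p}x$.

In the proofs below, the class is the set of possible values of the random image. The bounds are proved for average length and error, so they also give the sharpness in Corollary 1.

*Proof of Theorem 2, part 2):* Put $k:=\lfloor L/4\rfloor$. By setting fewer than $k$ coordinates to zero, we may assume $k\mid M$; this changes only constants.

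For $p>1$, use (A.6) with a constant background and
$$\delta:=\tfrac12M^{1/p},\qquad s:=1+\lceil16\lambda(M/k)^{1/p}\rceil. \tag{A.8}$$
The vectors $Z+\frac12$ form a $\delta$-net, so $H_\delta\le\log(2s)+\log M+k\le L$. If the error is at most $\lambda\delta$, then $\mathbb Ee_F\le1/16$ by (A.7). Lemma 2 gives $B\ge7M/(16s)\ge c_\lambda MR^{1/p}$.

For $p=1$ we use sparse noise. Put $d:=\lfloor k/(16\lambda)\rfloor\ge1$ and $\delta:=d$. Divide the coordinates, independently of the blocks, into $d$ groups with sizes between $M/(2d)$ and $2M/d$. Let $\xi$ have a single one in each group, placed uniformly and independently. Let $X_i$ be $(\zeta_i+\xi_i)\bmod2$ on $J$, and $\xi_i$ elsewhere. Then $H_\delta\le k+\log M\le L$.

Fix the seed, and let $\Theta:=\{i:q_i(0)\ne q_i(1)\}$ and $\theta:=|\Theta|/M$. Given $J$, each $X_i$ with $i\in J\setminus\Theta$ is a fair bit independent of $F(X)$. The mean error is therefore at least $k(1-\theta)/2$, which forces $\mathbb E\theta\ge7/8$.

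Given $J$ and $\zeta$, the output determines $\xi$ on $\Theta$. A group of size $r$ with $r'$ elements in $\Theta$ contributes at least $(r'/r)\log r$ to the entropy. Consequently
$$B\ge\mathbb E\theta\cdot\frac d2\log\frac M{2d}\ge c_\lambda M\Psi_1(R).\qquad\square$$

*Proof of Theorem 3, part 2):* Keep $k$ and (A.8). We replace the uniform background in Lemma 2 by a short random list.

Put $T:=\lceil4\cdot2^{L/8}\rceil$. Let $\mathcal F$ be the set of partitions of the grid $\{0,\dots,2s\}^M$ induced by linear functionals and step quantizers with at most $T$ thresholds in all. Each threshold defines a half-space. Half-spaces have VC dimension $M+1$, so by Sauer's lemma they cut out at most $((2s+1)^M+1)^{M+1}$ subsets of the grid. There are at most $T^T$ assignments of thresholds to quantizers, and at most $(2T)^{2T}$ ways to label the intervals. Since $L\le M$ and $s\le C_\lambda M$,
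$$\ln|\mathcal F|\le C_\lambda2^{L/8}M^3 .$$

Draw $2^k$ independent uniform backgrounds. For each $F\in\mathcal F$, the quantity $e_F(a)+2s^2b_F(a)$ lies in $[0,3s^2]$ and has mean at least $1/4$. By Chernoff's bound, its average over the list is below $1/8$ with probability at most $\exp(-2^k/(96s^2))$. If $L\ge C_\lambda\log(2M)$ with $C_\lambda$ large, this is less than $1/|\mathcal F|$. Fix a list for which the average is at least $1/8$ for every $F\in\mathcal F$.

Let $a$ be uniform on this list. Then $H_\delta\le2k+\log M\le L$. By Markov's inequality, with probability at least $3/4$ a code as in the theorem partitions $\mathcal K$ in the same way as some member of $\mathcal F$. Hence $\mathbb E[e_F+2s^2b_F]\ge3/32$. By (A.7), $\mathbb Ee_F\le1/16$, and therefore
$$B\ge\frac M{64s^2}\ge c_\lambda MR^{2/p}.\qquad\square$$

*Proof of Theorem 4, part 2):* Let the set $S$ maximize $|S|/\|\chi_S\|$, and call the maximum $\kappa_0$. By monotonicity, the $j$th largest modulus among the entries of $z$ is at most $\kappa_0\|z\|/j$. Hence $\kappa\le\kappa_0(1+\ln M)$.

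Use (A.6) on the coordinates in $S$, with a constant background and
$$k=1,\qquad\delta=\tfrac12\|\chi_S\|,\qquad s=1+\lceil8\lambda\delta\rceil\le12\lambda\delta .$$
Then $H_\delta\le\log(4sM)\le C_\lambda\log(2M)$. The norm dominates each coordinate, so (A.7) holds with $k=1$ and gives $\mathbb Ee_F\le1/4$. By Lemma 2, $B\ge|S|/(4s)\ge\kappa_0/(24\lambda)$. □

### C. The Haar Transform

*Proof of Theorem 5:* 1) Choose $m\ge1$ with $C_02^{-\alpha m}\le\delta$ and $m=O(\log(1/\delta))$. Since $P_m$ is a contraction in $L^1(I)$, the class $P_m\mathcal K$ has entropy at most $H_\delta(\mathcal K)$ in the range of $P_m$.

The $M=4^m$ Haar functions $h_i$ that span this range, normalized in $L^1(I)$, fall into $3m+1$ families, each with disjoint supports. The coefficient of $h_i$ is $c_i=\int f\operatorname{sgn}h_i$. Thus $\sum|c_i|\le(3m+1)\|f\|_{L^1(I)}$, that is, $\kappa\le3m+1$. Apply Theorem 4 to $P_m\mathcal K$, and add the projection error $\delta$.

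2) For $j\ge1$ put $n:=4^j$. Let $h_1,\dots,h_n$ be the Haar functions of one orientation at level $j$, now scaled to take the values $\pm1$ on their supports. Then
$$\Big\|\sum y_ih_i\Big\|_{L^p(I)}=n^{-1/p}\|y\|_p,$$
and by Hölder's inequality the orthogonal projection onto their span is a contraction in $L^p(I)$.

Let $k$ be the power of two in $(n^{1-\sigma}/2,\,n^{1-\sigma}]$, and let $s:=1+\lceil n^{\sigma^2+\sigma/p}\rceil$. Let $\mathcal K_j$ consist of the functions $n^{-\sigma}\sum X_ih_i$, where $X$ ranges over the values of (A.6) in $\mathbb R^n$ with a constant background. Put $\mathcal K:=\bigcup_j\mathcal K_j$.

With $\beta:=\sigma(1-\sigma-1/p)>0$, the members of $\mathcal K_j$ are bounded by $2sn^{-\sigma}\le Cn^{-\beta}$. They are fixed by $P_m$ when $m>j$ and annihilated by it otherwise. So $\mathcal K$ is uniformly bounded and has positive smoothness. In $\mathcal K_j$, the noise has $L^p$ norm at most $n^{-\sigma}$, and the patch $Z-a$ has norm at most
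$$\epsilon_j:=n^{-\sigma}s(k/n)^{1/p}\asymp k^{-\sigma}\asymp n^{-\sigma(1-\sigma)}.$$

To bound the entropy, note that all but the first $O(\log(1/\delta))$ levels lie within $\delta$ of zero. For each remaining level there are three cases.

- If $n^{-\sigma}>\delta/2$, specify the function exactly, with $O(n)$ bits.
- If $n^{-\sigma}\le\delta/2<\epsilon_j$, omit the noise, and use $k+O(\log n)$ bits.
- Otherwise omit the patch as well, and use $O(\log n)$ bits.

Each count is $O(\delta^{-1/\sigma})$, so $H_\delta(\mathcal K)\le C\delta^{-1/\sigma}$.

For small $\delta$, take the largest $j$ with $\epsilon_j\ge16\delta$, so that $\epsilon_j\asymp\delta$. On $\mathcal K_j$ all other Haar coefficients vanish. After its output is projected, a Haar code with error $\delta$ is therefore a coordinate code for $X$ with $\ell^p$ error at most $n^{\sigma+1/p}\delta$. By (A.7), $\mathbb Ee_F\le4\delta/\epsilon_j\le1/4$. Lemma 2 now gives
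$$B\ge\frac n{4s}\ge c\,n^{1-\sigma+\beta}\ge c\,\delta^{-1/\sigma-\gamma}.\qquad\square$$
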